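\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\defeq}{\coloneqq}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\parallel #2)}
\newcommand{\dkl}[2]{\bar D_{\mathrm{KL}}(#1\parallel #2)}
\newcommand{\E}{\mathbb E}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}

\title{SB-TRPO Beyond Finite MDPs:\\ Linear Rates and a Sharp Threshold for the Safety Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety-Biased Trust Region Policy Optimisation (SB-TRPO) maximises reward in a KL ball of radius $\delta$ whilst securing a fraction $\beta$ of the best cost reduction in that ball. Its idealised update is known to be asymptotically optimal in finite MDPs, with no rate. We show that on arbitrary Borel spaces the cost converges linearly for every $\beta$, and the reward shortfall does so for $\beta\le 1-e^{-\delta}$. Both rates are independent of the MDP and the discount factor. The threshold is exact: for every larger $\beta<1$, the reward fails to converge in a countable MDP. In finite MDPs we obtain explicit linear rates for all $\beta\in(0,1)$, the optimal asymptotic rate $(1-\beta)^k$, and a bound on the total reward shortfall that involves no advantage gap.
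\end{abstract}

\section{Introduction}\label{sec:intro}

Under hard safety constraints, reinforcement learning (RL) has two objectives in a strict order: first eliminate cost, then collect as much reward as zero cost permits. Methods that devote each step wholly to the first objective can lose the second for good. SB-TRPO \citep{sbtrpo} avoids this by asking for only a fraction $\beta$, the \emph{safety bias}, of the cost reduction available in a trust region of radius $\delta$. The main theorem of \citet[Theorem~1]{sbtrpo} states that, in a finite MDP, the idealised update drives the cost to its minimum for $\beta\in(0,1]$, and drives the reward to the best value compatible with minimal cost for $\beta\in(0,1)$.

\paragraph{Limitations of Existing Guarantees.}
That theorem is proved by extracting convergent subsequences of policies. It therefore gives no bound on the number of updates, and it does not cover the continuous domains for which the method was designed. It also treats all $\beta\in(0,1)$ alike, and so says nothing about how $\beta$ should relate to $\delta$.

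\paragraph{Our Approach.}
We replace compactness by explicit feasible policies. Mixing a weight $1-e^{-\delta}$ of \emph{any} occupancy measure into the current one never leaves the trust region. If $\beta\le1-e^{-\delta}$, this move alone satisfies the cost constraint. For larger $\beta$ we add a second move, which hands control to a cost-optimal policy at the first cost-suboptimal action. This move is cheap when such actions are rare. If their costs can be arbitrarily small, they need never become rare, and we turn this obstruction into a counterexample.

\paragraph{Contributions.}
Write $\tau\defeq1-e^{-\delta}$. Our results concern the unmodified idealised update.
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item \textbf{Linear Rates in General MDPs.} The cost gap contracts by $1-\beta\tau$ per step. If $\beta\le\tau$, the reward shortfall contracts by $e^{-\delta}$ (Theorem~\ref{thm:general}). For $\delta\le1$ both exponents are optimal up to absolute constants.
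\item \textbf{A Sharp Threshold.} The asymptotic optimality theorem extends beyond finite MDPs if and only if $\beta\le\tau$ (Theorem~\ref{thm:fail} and Corollary~\ref{cor:iff}).
\item \textbf{Rates for Every Safety Bias in Finite MDPs.} For all $\beta\in(0,1)$ we prove linear convergence after an explicit burn-in. Both gaps are $O((1-\beta)^k)$, and the shortfall eventually decays doubly exponentially (Theorem~\ref{thm:margin}). The shortfall summed over the entire run is at most linear in the number of state--action pairs (Theorem~\ref{thm:total}), and this dependence is necessary.
\end{itemize}

\section{Related Work}\label{sec:related}

\paragraph{Trust-Region Methods.}
SB-TRPO builds on TRPO \citep{trpo} and CPO \citep{cpo}. The closest result to ours is the theorem of \citet{sbtrpo} recalled above. We know of no earlier rate for their update, nor of an analysis in infinite MDPs. Testing the update against occupancy mixtures with an optimal policy is the idea behind their proof, and we make it quantitative. Mixture updates go back to \citet{cpi}. Our switching construction adapts the coupling argument of \citet{trpo} and resembles advantage-based intervention \citep{sailr}, although we use it only in proofs.

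\paragraph{Exact Optimisation over Balls.}
Repeatedly minimising a convex function over a ball converges linearly \citep{carmon,brox,brox2}, at a rate set by the ratio of the radius to the distance from a minimiser. Theorem~\ref{thm:general} uses the same comparison along a segment. In our setting no distance enters the rate, and a second objective interacts with a moving constraint.

\paragraph{Primal--Dual and Lexicographic Methods.}
\citet{ding} and \citet{lu} prove last-iterate rates for constrained MDPs under Slater's condition, which a zero-cost constraint never satisfies. Their steps are much cheaper than the idealised update, so iteration counts are not comparable. \citet{skalse} study RL with ordered objectives. Dynamic barrier descent \citep{gong} also enforces partial progress on a primary objective, and \citet{cao} bound its complexity for finding stationary points.

\paragraph{Gap-Dependent and Gap-Free Analyses.}
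Advantage gaps are a standard route to fast local rates in unconstrained policy optimisation \citep{khod,xiao}. Theorem~\ref{thm:total} charges iterations to individual advantage values, an idea inspired by the strongly polynomial analyses of policy iteration \citep{ye,scherrer}.

\section{Problem Formulation}\label{sec:problem}

An MDP has standard Borel state and action spaces, a transition kernel $P$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. The available actions may depend measurably on the state. The reward $r(s,a)$ and the cost $c(s,a)\ge0$ are measurable, and $r$ is bounded above. Policies are stationary and randomised. With $H\defeq1/(1-\gamma)$ and $d_\pi$ the normalised discounted state--action occupancy measure, let
\[
J_r(\pi)\defeq H\,\E_{d_\pi}[r],\qquad J_c(\pi)\defeq H\,\E_{d_\pi}[c],\qquad
\dkl{\pi}{\pi'}\defeq\E_{s\sim d_\pi}\big[\kl{\pi(\cdot\mid s)}{\pi'(\cdot\mid s)}\big].
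\]
For $\delta>0$ and $\beta\in(0,1]$, the idealised update of \citet{sbtrpo} takes $\pi_{k+1}$ to be a solution of
\begin{equation}\label{eq:update}\tag{\textbf{Update}}
\max_\pi\ J_r(\pi)\qquad\text{s.t.}\qquad J_c(\pi)\le J_c(\pi_k)-\epsilon_k,\qquad\dkl{\pi_k}{\pi}\le\delta,
\end{equation}
where $\epsilon_k\defeq\beta\,(J_c(\pi_k)-c_k^*)$ and $c_k^*\defeq\inf\{J_c(\pi):\dkl{\pi_k}{\pi}\le\delta\}$. A \emph{run} is any such sequence, with arbitrary tie-breaking, for which $J_r(\pi_0)$ and $J_c(\pi_0)$ are finite.

The targets are $J_c^*\defeq\inf_\pi J_c(\pi)$ and $J_r^*\defeq\sup\{J_r(\pi):J_c(\pi)=J_c^*\}$. Statements about reward assume $J_r^*>-\infty$, so that cost-optimal policies exist. We write
\[
G_c(\pi)\defeq J_c(\pi)-J_c^*,\qquad G_r(\pi)\defeq J_r^*-J_r(\pi),\qquad G_c^k\defeq G_c(\pi_k),\qquad G_r^k\defeq G_r(\pi_k).
\]
Throughout, $\tau\defeq1-e^{-\delta}$ and $x_+\defeq\max\{x,0\}$. For bounded rewards, $W\defeq H\,(\sup r-\inf r)$.

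\paragraph{Discussion.}
A policy with excess cost may earn more than $J_r^*$, so $G_r$ can be negative. We call $(G_r)_+$ the \emph{shortfall}. To speak of two-sided convergence, call an MDP \emph{stable} if
\[
\lim_{b\searrow0}\ \sup\{J_r(\pi):G_c(\pi)\le b\}=J_r^*.
\]
Finite MDPs are stable (see \eqref{eq:repair}). Stability only serves to rule out a limiting reward \emph{above} $J_r^*$.

\section{Convergence Analysis}\label{sec:analysis}

We begin with rates in general MDPs, then show that their condition on $\beta$ is necessary, and finally remove that condition for finite MDPs.

\subsection{Linear Rates in General MDPs}\label{sec:general}

\begin{theorem}[Linear Convergence]\label{thm:general}
Every run in every MDP satisfies the following for all $k\ge0$.
\begin{enumerate}[noitemsep,topsep=2pt]
\item If $\beta\in(0,1]$ then $G_c^k\le(1-\beta\tau)^k\,G_c^0$.
\item If $\beta\in(0,\tau]$ then $G_r^k\le e^{-\delta k}\,G_r^0$.
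\end{enumerate}
If each iterate violates the cost constraint by at most $\xi_c$ and has reward at most $\xi_r$ below the supremum in \eqref{eq:update}, the bounds hold with additional terms $\xi_c/(\beta\tau)$ and $\xi_r/\tau$, respectively.
\end{theorem}

The last sentence also covers MDPs in which the maximum is not attained.

\begin{proof}[Proof sketch]
The complete argument is in Appendix~\ref{app:general}. For any $\pi^\circ$, the policy with occupancy measure $e^{-\delta}d_{\pi_k}+\tau d_{\pi^\circ}$ lies in the trust region. This bounds $c_k^*$. If $\pi^\circ$ is cost-optimal and $\beta\le\tau$, the same policy is feasible, so $\pi_{k+1}$ earns at least its reward.
\end{proof}

\begin{example}[Tightness]\label{ex:gauss}
Take one state, actions $a\in[-\infty,\infty)$, and
\[
r(a)\defeq-e^{a},\qquad c(a)\defeq e^{\alpha a},\qquad\alpha\defeq\frac{\beta}{1+\sqrt{1-\beta^2}}\le\beta .
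\]
The unique run from $\pi_0=\mathcal N(0,2\delta)$ is $\pi_k=\mathcal N(-2\delta k,2\delta)$ (Appendix~\ref{app:gauss}). Hence $G_c^k=e^{-2\alpha\delta k}G_c^0$ and $G_r^k=e^{-2\delta k}G_r^0$.
\end{example}

For $\delta\le1$, reducing the cost gap by a factor $\varepsilon\le\frac12$ thus takes $\Theta(\frac1{\beta\delta}\log\frac1\varepsilon)$ steps in the worst case. If also $\beta\le\tau$, the shortfall takes $\Theta(\frac1\delta\log\frac1\varepsilon)$ steps.

\subsection{A Sharp Threshold for the Safety Bias}\label{sec:threshold}

In finite MDPs, asymptotic optimality breaks down only at $\beta=1$. In general it breaks down as soon as $\beta>\tau$.

\begin{theorem}[Non-Convergence above the Threshold]\label{thm:fail}
Let $\gamma\in(0,1)$, $\delta>0$, $\beta\in(\tau,1)$ and $\kappa\in(0,\beta-\tau)$. There is a stable countable MDP with discount factor $\gamma$, bounded rewards and costs depending only on the state, $J_c^*=0$ and $J_r^*>0$, together with a policy $\pi_0$, such that runs from $\pi_0$ exist and every one of them satisfies
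\[
J_r(\pi_k)\le(1-\kappa)\,J_r^*\qquad\text{for infinitely many }k.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The complete argument is in Appendix~\ref{app:fail}. A hub state offers a safe action and a sequence of decoys. Each decoy pays slightly more than all later ones, but costs far more. The run concentrates on decoy $n$ until its cost allowance has fallen to the cost of that decoy. A rarely visited state lets the agent switch the decoy off at little KL expense, so $c_k^*$ is almost zero. The next step must therefore give up about a fraction $\beta$ of the decoy's reward. The trust region at the hub lets it recover only about $\tau$ elsewhere. A rotation argument shows that, for infinitely many $n$, the allowance meets the decoy's cost closely enough for this loss to occur in one step.
\end{proof}

\begin{corollary}[Exact Range of Asymptotic Optimality]\label{cor:iff}
Fix $\gamma,\beta\in(0,1)$ and $\delta>0$. Then $J_c(\pi_k)\to J_c^*$ and $J_r(\pi_k)\to J_r^*$ hold for every run in every stable MDP with discount factor $\gamma$ if and only if $\beta\le1-e^{-\delta}$.
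\end{corollary}
\begin{proof}
If $\beta\le\tau$, Theorem~\ref{thm:general} gives $G_c^k\to0$ and $\liminf J_r(\pi_k)\ge J_r^*$, and stability gives $\limsup J_r(\pi_k)\le J_r^*$. The converse is Theorem~\ref{thm:fail}.
\end{proof}

For $\beta=0.75$ and $\delta=0.01$, the values in the experiments of \citet{sbtrpo}, the idealised update can fall to $26\%$ of the optimal reward infinitely often.

\paragraph{A Remedy when Zero Cost Is Achievable.}
If $J_c^*=0$, one may replace $\epsilon_k$ by $\min\{\epsilon_k,\tau J_c(\pi_k)\}$. Both bounds of Theorem~\ref{thm:general} then hold for all $\beta\in(0,1]$ (Appendix~\ref{app:general}).

\subsection{Rates for Every Safety Bias}\label{sec:finite}

The counterexample relies on actions that are only barely worse for cost than the best ones. We say that an MDP has \emph{margin} $g>0$ if $r$ and $c$ are bounded and there are a bounded measurable function $V_c$ and a policy $\sigma$ such that
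\[
A_c(s,a)\defeq c(s,a)+\gamma\,\E_{s'\sim P(\cdot\mid s,a)}[V_c(s')]-V_c(s)\in\{0\}\cup[g,\infty)
\]
for all available pairs, and $A_c(s,\cdot)=0$ holds $\sigma(\cdot\mid s)$-almost surely for every $s$. Every finite MDP has a margin: take the optimal cost-to-go and a greedy policy \citep[Chapter~6]{puterman}.

\begin{theorem}[Linear Convergence under a Margin]\label{thm:margin}
Let $\beta\in(0,1)$ and suppose the MDP has margin $g$. For any run, define
\[
K\defeq\left\lceil\frac1{\beta\tau}\,\log\max\left\{1,\frac{16\,G_c^0}{(1-\beta)\,\tau^2g}\right\}\right\rceil .
\]
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item For $k\ge K$ we have $G_c^k\le g\,(1-\beta)^{k-K}$.
\item For $k\ge K$ we have $-W(1-\beta)^{k-K}\le G_r^k\le2W e^{-\delta(k-K)}$.
\item If the MDP is finite, there is $b>0$ with $G_r^k\le\exp\big(-b\,(1-\beta)^{-k}\big)$ for all large $k$. In particular, $G_c^k+|G_r^k|=O((1-\beta)^k)$.
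\end{enumerate}
\end{theorem}

Thus $\delta$ does not affect the asymptotic rate in finite MDPs. The burn-in $K$ diverges as $g\to0$, but the total loss does not.

\begin{theorem}[Margin-Free Total Shortfall]\label{thm:total}
Let $\beta\in(0,1)$ and suppose the MDP is finite. Let $N$ be the number of distinct positive values of $A_c$, which is at most the number of state--action pairs. Every run satisfies
\[
\sum_{k=0}^\infty(G_r^k)_+\le\frac{(N+1)\,W}{\beta\tau}\left(4+\log\frac{32H}{(1-\beta)^2\tau^2}\right).
\]
\end{theorem}

\begin{proof}[Proof sketch for Theorems~\ref{thm:margin} and~\ref{thm:total}]
The complete arguments are in Appendices~\ref{app:margin} and~\ref{app:total}. The occupancy mass from the first action with $A_c>0$ onwards is some $u\le G_c^k/g$. Shrinking this mass by $e^{-t}$ uses at most $tu$ of the KL budget and loses at most $Wu$ of reward. Once $u$ is small, almost the whole budget remains for moving towards an optimal policy. To remove $g$, we shrink only actions whose advantage is large compared with $G_c^k$, and ignore those whose advantage is small. This fails only whilst $G_c^k$ is comparable to one of the $N$ values, and it passes each value at a linear rate.
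\end{proof}

\begin{proposition}[Lower Bounds in Finite MDPs]\label{prop:lower}
Fix $\gamma,\beta\in(0,1)$ and $\delta>0$.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item Some run in a finite MDP has $G_c^k=|G_r^k|=\Omega((1-\beta)^k)$.
\item Let $\beta>\tau$ and $\kappa\in(0,\beta-\tau)$. For every large $N$ there are an MDP with $O(N)$ state--action pairs and $N$ positive values of $A_c$, the least being $g$, and a policy $\pi_0$, with the following property. Every run from $\pi_0$ has $G_r^k\ge\kappa J_r^*$ for $\Omega(N)$ indices $k$, one of which is at least $(1-o(1))\log\frac1g/\log\frac1{1-\beta}$. Here $g\to0$, whilst $W$, $G_c^0$ and $J_r^*>0$ do not depend on $N$.
\end{enumerate}
\end{proposition}

Above the threshold, therefore, the term $\log\frac1g$ in $K$ and the factor $N$ in Theorem~\ref{thm:total} are both necessary. In particular, the shortfall admits a rate that is uniform over finite MDPs exactly when $\beta\le\tau$.

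\section{Discussion}\label{sec:discussion}

The quantity $1-e^{-\delta}$ is the weight that one step can always transfer to an optimal policy. If the safety bias asks for no more than this, the cost constraint never obstructs progress towards that policy. A larger bias accelerates the final phase in finite MDPs. However, it can cause a loss of reward whenever the cost gap reaches a new scale of cost advantages. Finite MDPs have finitely many such scales, which explains why the threshold is invisible in their limits.

\paragraph{Conclusion.}
The asymptotic optimality of the idealised SB-TRPO update holds with explicit linear rates, and it extends to general stable MDPs precisely when $\beta\le1-e^{-\delta}$.

\paragraph{Limitations.}
Like the theorem we strengthen, our results count idealised updates over all stationary policies. They are not bounds on samples or running time. They also do not transfer to the gradient-based approximation, which can remain unsafe even with exact gradients (Appendix~\ref{app:practical}). Example~\ref{ex:gauss} uses unbounded rewards and costs, and we do not claim that Theorems~\ref{thm:margin} and~\ref{thm:total} have optimal constants as functions of $\beta$ and $\delta$.

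\appendix

\section{Supplementary Materials for Section~\ref{sec:analysis}}

\subsection{Supplementary Materials for Section~\ref{sec:general}}

We use standard properties of the KL divergence on standard Borel spaces \citep{de}. It is convex, it does not increase under measurable maps, and on Polish spaces it is weakly lower semicontinuous. By the chain rule, the divergence of two joint laws is the divergence of their first marginals plus the expected divergence of their conditionals.

We also recall why occupancy measures can be mixed \citep{altman}. The occupancy measure $d$ of any randomised, history-dependent strategy has a state marginal $d^S$ satisfying
\begin{equation}\label{eq:flow}
d^S=(1-\gamma)\rho+\gamma\,\E_{(s,a)\sim d}[P(\cdot\mid s,a)].
\end{equation}
Conversely, disintegrate a probability measure satisfying \eqref{eq:flow} as $d^S\otimes\pi$. Then $d^S$ and $d_\pi^S$ are fixed points of the same $\gamma$-contraction in total variation, so $d=d_\pi$. In particular, for convex weights $\lambda_i$ there is a policy $\lambda_1\pi^1\oplus\dots\oplus\lambda_n\pi^n$ with occupancy measure $\sum_i\lambda_id_{\pi^i}$. Both $J_r$ and $J_c$ are affine under this operation.

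\begin{lemma}\label{lem:dom}
If probability measures satisfy $\nu'\ge e^{-f}\nu$ for a bounded measurable $f$, then $\kl{\nu}{\nu'}\le\E_\nu[f]$. If $d_{\pi'}\ge e^{-f}d_\pi$, then $\dkl{\pi}{\pi'}\le\E_{d_\pi}[f]$.
\end{lemma}
\begin{proof}
We have $\nu\le e^f\nu'$, so $\nu$ has a density at most $e^f$ with respect to $\nu'$. This gives the first claim. The chain rule gives $\dkl{\pi}{\pi'}\le\kl{d_\pi}{d_{\pi'}}$, and hence the second.
\end{proof}

The cost constraint of \eqref{eq:update} can be written as
\begin{equation}\label{eq:constraint}
G_c(\pi)\le(1-\beta)\,G_c^k+\beta\,(c_k^*-J_c^*).
\end{equation}
Since $c_k^*\ge J_c^*$, we obtain a comparison principle:
\begin{equation}\label{eq:compare}
\dkl{\pi_k}{\pi}\le\delta\ \text{ and }\ G_c(\pi)\le(1-\beta)\,G_c^k\quad\Longrightarrow\quad G_r^{k+1}\le G_r(\pi).
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

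For any $\pi^\circ$, Lemma~\ref{lem:dom} with $f=\delta$ shows that $\pi'\defeq e^{-\delta}\pi_k\oplus\tau\pi^\circ$ lies in the trust region. Taking the infimum of $J_c(\pi')$ over $\pi^\circ$ gives $c_k^*-J_c^*\le(1-\tau)G_c^k$. By \eqref{eq:constraint},
\begin{equation}\label{eq:contract}
G_c^{k+1}\le(1-\beta\tau)\,G_c^k .
\end{equation}
Now let $\beta\le\tau$ and let $\pi^\circ$ be cost-optimal. Then $G_c(\pi')=(1-\tau)G_c^k\le(1-\beta)G_c^k$, so \eqref{eq:compare} gives $G_r^{k+1}\le e^{-\delta}G_r^k+\tau G_r(\pi^\circ)$. The infimum of $G_r(\pi^\circ)$ over cost-optimal $\pi^\circ$ is zero, whence $G_r^{k+1}\le e^{-\delta}G_r^k$.

For inexact updates, the two recursions acquire the additive terms $\xi_c$ and $\xi_r$. Summing the geometric series completes the proof. \qed

\medskip
For the remedy in Section~\ref{sec:threshold}, let $J_c^*=0$. We have just shown that $\epsilon_k\ge\beta\tau J_c(\pi_k)$. The capped decrease thus lies between $\beta\tau J_c(\pi_k)$ and $\tau J_c(\pi_k)$. The lower bound gives \eqref{eq:contract}, and the upper bound makes $\pi'$ feasible for every cost-optimal $\pi^\circ$.

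\subsubsection{Details for Example~\ref{ex:gauss}}\label{app:gauss}

The action $-\infty$ shows that $J_c^*=J_r^*=0$. Suppose $\pi_k=\mathcal N(m,2\delta)$. Let $t>0$, and let $q$ satisfy $\kl{\pi_k}{q}\le\delta$ and $\E_q[e^{ta}]<\infty$. For the probability measure $q_t\propto e^{ta}q$,
\[
\log\E_q[e^{ta}]=tm-\kl{\pi_k}{q}+\kl{\pi_k}{q_t}\ge tm-\delta .
\]
For $t=1$, equality forces $q=e^{m-\delta-a}\pi_k$ on $\mathbb R$. This measure is $q^*\defeq\mathcal N(m-2\delta,2\delta)$, which indeed has $\kl{\pi_k}{q^*}=\delta$. So $q^*$ is the unique reward maximiser in the trust region.

It remains to check that $q^*$ meets the cost constraint. We have $J_c(\pi_k)=He^{\alpha m+\alpha^2\delta}$, and $t=\alpha$ gives $c_k^*\ge e^{-(1+\alpha^2)\delta}J_c(\pi_k)$. By convexity of the exponential and the identity $\beta(1+\alpha^2)=2\alpha$,
\[
\frac{J_c(\pi_k)-\epsilon_k}{J_c(\pi_k)}\ge1-\beta+\beta e^{-(1+\alpha^2)\delta}\ge e^{-2\alpha\delta}=\frac{J_c(q^*)}{J_c(\pi_k)}.
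\]

\subsection{Supplementary Materials for Section~\ref{sec:threshold}}

\subsubsection{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

From now on, $L\defeq\log\frac1{1-\beta}$. Since $\beta-\tau=e^{-\delta}-e^{-L}$, we can choose $\omega>0$ and then $p\in(0,\gamma)$ such that
\begin{equation}\label{eq:params}
e^{-\delta-\omega}-e^{4\omega-L}>\kappa,\qquad 2p\delta\le\omega,\qquad 5p\le(1-\beta)\,\delta\tau\omega .
\end{equation}
The first inequality implies $5\omega<L$.

\paragraph{The MDP.}
Let $I\defeq\{0,1,2,\dots\}\cup\{\infty\}$. The initial state $h$ has action set $I$. Action $n$ leads to a state $s_n$ with probability $p/\gamma$, and otherwise stays at $h$. At $s_n$, action $\on$ leads to $s_n^+$ and action $\off$ leads to $s^-$. The states $s_n^+$ and $s^-$ have one action each, which returns to $h$. Rewards and costs vanish except at the states $s_n^+$, where they are $r_n$ and $c_n$:
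\begin{align*}
r_0&\defeq4/\tau,& r_n&\defeq1+2^{-n}\quad(n\ge1),& r_\infty&\defeq1,\\
c_0&\defeq4/\tau,\quad c_1\defeq1,& c_n&\defeq c_{n-1}\,e^{-2n^2L-\omega}\quad(n\ge2),& c_\infty&\defeq0.
\end{align*}
Both sequences are decreasing. The policy $\pi_0$ plays $1$ at $h$ and $\on$ at every $s_n$.

A policy induces the law $\mu(n,a)\defeq\pi(n\mid h)\,\pi(a\mid s_n)$ on $I\times\{\on,\off\}$, and every law arises in this way. Write $w_n\defeq\pi(n\mid h)$ and $x_n\defeq\mu(n,\on)$. By \eqref{eq:flow}, the occupancies of $h$, $s_n$ and $s_n^+$ are $d_h\defeq1/(1+p+\gamma p)$, $d_hpw_n$ and $\gamma d_hpx_n$. With $\zeta\defeq H\gamma d_hp$, we therefore have $J_r=\zeta R$ and $J_c=\zeta C$, where
\[
R\defeq\sum_{n\in I}r_nx_n,\qquad C\defeq\sum_{n\in I}c_nx_n.
\]
In particular, $J_c^*=0$ and $J_r^*=\zeta$. For finite $n\ge1$,
\begin{equation}\label{eq:old}
\sum_{m<n}x_m\le C/c_{n-1},\qquad\text{so that}\qquad R\le r_n+r_0\,C/c_{n-1}.
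\end{equation}
Letting $C\to0$ and then $n\to\infty$ proves stability. By the chain rule,
\begin{equation}\label{eq:hubkl}
\dkl{\pi}{\pi'}=d_h\big[(1-p)\,\kl{w}{w'}+p\,\kl{\mu}{\mu'}\big].
\end{equation}
Regard $I$ as the one-point compactification of the natural numbers. Then the laws $\mu$ form a weakly compact set on which $R$ and $C$ are continuous. By \eqref{eq:hubkl}, each trust region is a closed convex set of laws. Hence all optima are attained and runs exist.

Fix a run, and write $\mu_k$, $R_k$, $C_k$ for its values and $C_k^*\defeq c_k^*/\zeta$. We will use the following comparison laws. Take bounded numbers $t_m\ge0$ for $m\in I$, a number $\eta\ge0$ and an index $n$. Starting from $\mu_k$, replace each $x_m$ by $e^{-t_m}x_m$ and move the removed mass to $(m,\off)$. Then multiply the law by $e^{-\eta}$ and add mass $1-e^{-\eta}$ at $(n,\on)$. By Lemma~\ref{lem:dom} and \eqref{eq:hubkl}, the resulting policy $\pi'$ satisfies
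\begin{equation}\label{eq:move}
\dkl{\pi_k}{\pi'}\le\eta+p\sum_{m\in I}t_mx_m .
\end{equation}

\paragraph{Step 1: The cost constraint is always active.}
We have $C_{k+1}\le C_0=1$, so \eqref{eq:old} with $n=1$ gives $R_{k+1}\le5/2$. The comparison law with $\eta=\delta$, $n=0$ and all $t_m=0$ lies in the trust region and has $R\ge\tau r_0=4$. If the cost constraint were slack at $\mu_{k+1}$, a short step towards this law would be feasible and would increase the reward. Hence $C_{k+1}=(1-\beta)C_k+\beta C_k^*$. In particular $C_k>0$ for all $k$, and
\begin{equation}\label{eq:drift}
C_{k+1}=e^{-L+\xi_k}\,C_k\qquad\text{with}\qquad0\le\xi_k\le\frac{\beta}{1-\beta}\cdot\frac{C_k^*}{C_k}.
\end{equation}

\paragraph{Step 2: The errors $\xi_k$ are small.}
We use \eqref{eq:move} with $\eta=0$ and the inequality $e^{-t}\le1/t$. Taking all $t_m=\delta/p$ gives $C_k^*/C_k\le p/\delta$, so $\xi_k\le\omega$ by \eqref{eq:params}. For finite $n\ge1$, taking $t_m=\delta c_{n-1}/(2pC_k)$ for $m<n$ and $t_m=\delta/(2p)$ otherwise also stays in the trust region, by \eqref{eq:old}. This gives
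\begin{equation}\label{eq:refined}
\frac{C_k^*}{C_k}\le\frac{2p}{\delta}\left(\frac{C_k}{c_{n-1}}+\frac{c_n}{C_k}\right).
\end{equation}
Let $k_n$ be the last index with $C_k\ge c_n$, which exists by \eqref{eq:contract}. By \eqref{eq:drift}, the \emph{phase} $\phi_n\defeq\log(C_{k_n}/c_n)$ lies in $[0,L)$. For $n\ge2$ we have $c_{n-1}/c_n>e^L$, so $k_{n-1}<k_n$.

For $k_{n-1}<k<k_n$, both ratios in the bracket of \eqref{eq:refined} are at most $1$. By \eqref{eq:contract}, each sums over these $k$ to at most $1/(\beta\tau)$. Using the bound $p/\delta$ for $k=k_{n-1}$, we obtain
\[
\sum_{k=k_{n-1}}^{k_n-1}\xi_k\le\frac{\beta}{1-\beta}\left(\frac p\delta+\frac{4p}{\delta\beta\tau}\right)\le\frac{5p}{(1-\beta)\delta\tau}\le\omega .
\]

\paragraph{Step 3: The phase is often small.}
By \eqref{eq:drift} and Step~2,
\[
\phi_n-\phi_{n-1}=(2n^2-k_n+k_{n-1})L+\omega+\sum_{k=k_{n-1}}^{k_n-1}\xi_k\ \in\ [\omega,2\omega]+L\mathbb Z .
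\]
So the phase moves around the circle $\mathbb R/L\mathbb Z$ in steps of length between $\omega$ and $2\omega$. It cannot jump over an arc of length $2\omega$. Call $n\ge2$ \emph{aligned} if $\phi_n\in[\omega,3\omega]$. Any $\lceil L/\omega\rceil+1$ consecutive integers $n\ge2$ contain an aligned one.

\paragraph{Step 4: For large aligned $n$, the policy $\pi_{k_n}$ concentrates on action $n$.}
Since $e^{-Lk_n}\le C_{k_n}<e^Lc_n\le e^{L-2n^2L}$, we have $k_n\ge n^2$. For $k\ge k_n-n^2$, \eqref{eq:drift} and monotonicity give $C_k\le e^{(n^2+1)L}c_n$. By \eqref{eq:old}, at all these times
\[
\sum_{m<n}x_m\le\chi_n\defeq e^{-(n^2-1)L}.
\]
Let $k_n-n^2\le k<k_n$, and define $t$ by $e^{-t}=(1-\beta)(1-e^{-\omega})$. Take the comparison law with index $n$, $\eta=\delta/2$, $t_m=t$ for $m<n$, and $t_m=0$ otherwise. By \eqref{eq:move}, it lies in the trust region once $n$ is so large that $pt\chi_n\le\delta/2$. Alignment gives $c_n\le e^{-\omega}C_{k_n}\le e^{-\omega}C_{k+1}$, so this law has
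\[
C\le e^{-t}C_k+c_n\le(1-e^{-\omega})\,C_{k+1}+e^{-\omega}C_{k+1}=C_{k+1}.
\]
It is therefore feasible, and comparing rewards yields
\[
r_n-R_{k+1}\le e^{-\delta/2}\,(r_n-R_k+r_0\chi_n).
\]
Iterating $n^2$ times, with $R\ge0$ and $1-e^{-\delta/2}\ge\tau/2$, gives $r_n-R_{k_n}\le2e^{-\delta n^2/2}+2r_0\chi_n/\tau$.

Now let $w_n$ refer to $\pi_{k_n}$. Every index above $n$ pays at most $r_n-2^{-n-1}$, so $R_{k_n}\le r_0\chi_n+r_n-2^{-n-1}(1-w_n)$. Together,
\[
1-w_n\le2^{n+1}\left(2e^{-\delta n^2/2}+3r_0\chi_n/\tau\right)\longrightarrow0 .
\]

\paragraph{Step 5: The next update loses reward.}
Let $w_n'$ and $x_n'$ refer to $\pi_{k_n+1}$. By \eqref{eq:hubkl} and data processing, the divergence between the Bernoulli laws with means $w_n$ and $w_n'$ is at most $\delta/d_h\le\delta+\omega$. This divergence is at least $w_n\log(1/w_n')$ minus the binary entropy of $w_n$. As $w_n\to1$ along aligned $n$, we get $w_n'\ge e^{-\delta-\omega}-o(1)$. Moreover,
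\[
x_n'\le C_{k_n+1}/c_n=e^{\phi_n-L+\xi_{k_n}}\le e^{4\omega-L}.
\]
Consequently,
\[
R_{k_n+1}\le r_0\chi_n+r_n\,(x_n'+1-w_n')\le1-\big(e^{-\delta-\omega}-e^{4\omega-L}\big)+o(1).
\]
By \eqref{eq:params}, this is at most $1-\kappa$ for all aligned $n\ge n_0$, where $n_0$ depends only on $\beta,\delta,\kappa,\omega$ and $p$. Step~3 provides infinitely many such $n$. \qed

\subsection{Supplementary Materials for Section~\ref{sec:finite}}

A policy \emph{avoids} a set $B$ of state--action pairs if, in every state, it selects a pair in $B$ with probability zero.

\begin{lemma}[Switching]\label{lem:switch}
Let $r$ be bounded, and let $B$ be a measurable set avoided by some policy $\sigma$. For every policy $\pi$ there are a policy $\hat\pi$ and a number $u\in[0,H\,d_\pi(B)]$ such that:
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item $d_{\hat\pi}(B)=0$ and $|J_r(\hat\pi)-J_r(\pi)|\le Wu$;
\item for every policy $\pi^\circ$ and all $0\le t_0\le t_1$, the policy
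\[
\pi[t_0,t_1]\defeq e^{-t_1}\pi\oplus(e^{-t_0}-e^{-t_1})\,\hat\pi\oplus(1-e^{-t_0})\,\pi^\circ
\]
satisfies $\dkl{\pi}{\pi[t_0,t_1]}\le t_0+(t_1-t_0)\,u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Follow $\pi$ until the first time $T\le\infty$ at which it proposes a pair in $B$. Discard that action, and use $\sigma$ from time $T$ onwards. Let $\hat\pi$ be a stationary policy with the occupancy measure of this strategy. Then $d_{\hat\pi}(B)=0$.

Let $\nu_0$ be the part of $d_\pi$ accumulated before $T$. Since the two processes agree before $T$, we have $d_\pi=\nu_0+\nu_1$ and $d_{\hat\pi}=\nu_0+\hat\nu_1$, where the non-negative measures $\nu_1$ and $\hat\nu_1$ both have mass
\[
u\defeq\E[\gamma^T]\le\E_\pi\Big[\sum_{t\ge0}\gamma^t\,\mathbf 1_B(s_t,a_t)\Big]=H\,d_\pi(B).
\]
This proves the first claim. For the second, let $f\in[0,1]$ be the density of $\nu_1$ with respect to $d_\pi$. By convexity of the exponential,
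\[
d_{\pi[t_0,t_1]}\ge e^{-t_0}\nu_0+e^{-t_1}\nu_1=\big((1-f)e^{-t_0}+fe^{-t_1}\big)\,d_\pi\ge e^{-t_0-(t_1-t_0)f}\,d_\pi .
\]
Now apply Lemma~\ref{lem:dom}.
\end{proof}

In an MDP with margin $g$, integrating $V_c$ against \eqref{eq:flow} gives $J_c(\pi)=\E_\rho[V_c]+H\,\E_{d_\pi}[A_c]$. The last term is non-negative and vanishes for $\sigma$. Hence
\begin{equation}\label{eq:pdl}
G_c(\pi)=H\,\E_{d_\pi}[A_c].
\end{equation}
Lemma~\ref{lem:switch} with $B=\{A_c>0\}$ therefore yields
\begin{equation}\label{eq:repair}
u\le G_c(\pi)/g,\qquad G_c(\hat\pi)=0,\qquad J_r(\pi)\le J_r^*+W\,G_c(\pi)/g .
\end{equation}
Below, $\pi^\circ$ is always cost-optimal. As in Appendix~\ref{app:general}, we take the infimum over such $\pi^\circ$ and omit the term $G_r(\pi^\circ)$.

\subsubsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

Let $\theta\defeq(1-\beta)\tau^2/16$ and $v_k\defeq G_c^k/g$. By \eqref{eq:contract} and the choice of $K$, we have $v_k\le\theta(1-\beta\tau)^{k-K}$ for $k\ge K$. Note also that $\tau\le\min\{1,\delta\}$. In the first two parts we take $B=\{A_c>0\}$.

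\paragraph{Cost.}
If $v_k>0$, then $\pi_k[0,\delta/v_k]$ lies in the trust region and has cost gap $e^{-\delta/v_k}G_c^k\le(v_k/\delta)\,G_c^k$. By \eqref{eq:constraint},
\[
v_{k+1}\le\Big(1-\beta+\frac{\beta v_k}{\delta}\Big)v_k\le(1-\beta)\exp\Big(\frac{\beta v_k}{(1-\beta)\delta}\Big)\,v_k ,
\]
which also holds if $v_k=0$. The exponents sum over $k\ge K$ to at most $\theta/((1-\beta)\delta\tau)\le1/16$. Therefore
\begin{equation}\label{eq:fast}
v_k\le2\theta\,(1-\beta)^{k-K}\qquad(k\ge K).
\end{equation}
This proves the first claim. With \eqref{eq:repair}, it also proves the lower bound in the second.

\paragraph{Reward.}
If $\beta\le\tau$, the upper bound follows from Theorem~\ref{thm:general} and $G_r^0\le W$. Otherwise $y\defeq L-\delta>0$. For $k\ge K$, put $\eta_k\defeq y\,v_k/(1-v_k)\le2y\,v_k$. By \eqref{eq:fast},
\begin{equation}\label{eq:sumeta}
\sum_{j\ge0}e^{\delta j}\eta_{K+j}\le4\theta\,\frac{y}{1-e^{-y}}\le4\theta\,(1+y)\le4\theta e^L=\frac{\tau^2}4 .
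\end{equation}
In particular, $t_0\defeq\delta-\eta_k$ lies in $[0,L]$. Since $L-t_0=y/(1-v_k)$, we have $(L-t_0)\,v_k=\eta_k$. So $\pi_k[t_0,L]$ has divergence at most $t_0+\eta_k=\delta$ from $\pi_k$, and its cost gap is $(1-\beta)G_c^k$. By \eqref{eq:compare} and $e^{-t_0}-e^{-L}\le e^{-t_0}(L-t_0)$,
\[
G_r^{k+1}\le e^{-t_0}G_r^k+(e^{-t_0}-e^{-L})\,Wv_k\le e^{\eta_k-\delta}\,(G_r^k+W\eta_k).
\]
Thus $Y_j\defeq e^{\delta j}(G_r^{K+j})_+$ satisfies $Y_0\le W$ and $Y_{j+1}\le e^{\eta_{K+j}}(Y_j+We^{\delta j}\eta_{K+j})$. By \eqref{eq:sumeta}, $Y_j\le e^{1/4}\cdot\frac54W\le2W$.

\paragraph{Finite MDPs.}
Restrict the MDP to the actions with $A_c=0$. Let $V_r$ be the optimal reward value function of the restricted MDP, and define on all pairs
\[
A_r(s,a)\defeq V_r(s)-r(s,a)-\gamma\,\E_{s'\sim P(\cdot\mid s,a)}[V_r(s')].
\]
By Bellman's equation, $A_r\ge0$ wherever $A_c=0$, and every state has an action with $A_c=A_r=0$. As before, $\E_\rho[V_r]-J_r(\pi)=H\,\E_{d_\pi}[A_r]$. By \eqref{eq:pdl}, a policy is cost-optimal exactly when its occupancy measure is supported on $\{A_c=0\}$. Hence $J_r^*=\E_\rho[V_r]$ and $G_r(\pi)=H\,\E_{d_\pi}[A_r]$.

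Now take $B\defeq\{A_c>0\}\cup\{A_r\ne0\}$, which some policy avoids. By finiteness, there are $\lambda,g'>0$ with $A_r+\lambda A_c\ge g'$ on $B$. Lemma~\ref{lem:switch}, applied to $\pi_k$, gives
\[
G_c(\hat\pi_k)=G_r(\hat\pi_k)=0,\qquad u_k\le\big((G_r^k)_++\lambda G_c^k\big)/g'.
\]
The first two claims show that $u_k\to0$. Applying \eqref{eq:compare} to $\pi_k[0,t]$ gives
\[
G_r^{k+1}\le e^{-t}\,G_r^k\qquad\text{whenever }t\ge L\text{ and }t\,u_k\le\delta .
\]
The choice $t=L$ is admissible for large $k$, so $(G_r^k)_+=O((1-\beta)^k)$. Hence $u_k\le D(1-\beta)^k$ for some $D>0$. But then $t=\delta D^{-1}(1-\beta)^{-k}$ is admissible for large $k$. Since eventually $G_r^k\le1$, the third claim follows with $b\defeq\delta(1-\beta)/D$. \qed

\subsubsection{Proof of Theorem~\ref{thm:total}}\label{app:total}

Keep $\theta=(1-\beta)\tau^2/16$, let $M\defeq2H/(1-\beta)$, and let $Z$ be the set of positive values of $A_c$. Call $k$ \emph{critical} if $\theta z<G_c^k<Mz$ for some $z\in Z$. By \eqref{eq:contract}, each $z$ accounts for an interval of at most $1+\log(M/\theta)/(\beta\tau)$ indices. The non-critical indices therefore form at most $N+1$ intervals.

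Let $k$ be non-critical, and apply Lemma~\ref{lem:switch} to $\pi_k$ with $B\defeq\{A_c>0\text{ and }\theta A_c\ge G_c^k\}$. If $B$ is empty then $u_k=0$. Otherwise, let $z_k$ be the least value of $A_c$ on $B$. By \eqref{eq:pdl}, $u_k\le G_c^k/z_k\le\theta$. Grouping the indices by the value of $z_k$ and using \eqref{eq:contract} gives
\[
\sum_{k\text{ non-critical}}u_k\le\frac{N\theta}{\beta\tau}.
\]
Since $k$ is non-critical, $A_c\le G_c^k/M$ outside $B$. Hence $G_c(\hat\pi_k)\le\frac{1-\beta}2G_c^k$ by \eqref{eq:pdl}. The policy $\pi_k[\frac\delta2,\frac\delta2+\log\frac2{1-\beta}]$ thus has cost gap at most $(1-\beta)G_c^k$. Its divergence from $\pi_k$ is at most
\[
\frac\delta2+\theta\log\frac2{1-\beta}\le\frac\delta2+\frac{\theta}{1-\beta}\le\delta .
\]
By \eqref{eq:compare}, $(G_r^{k+1})_+\le e^{-\delta/2}\big((G_r^k)_++Wu_k\big)$.

Every shortfall is at most $W$, and $1-e^{-\delta/2}\ge\tau/2$. On an interval $U$ of non-critical indices, the shortfalls therefore sum to at most $\frac{2W}\tau(1+\sum_{k\in U}u_k)$. Adding the critical indices,
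\[
\frac1W\sum_{k\ge0}(G_r^k)_+\le N\Big(1+\frac{\log(M/\theta)}{\beta\tau}\Big)+\frac{2(N+1)}{\tau}+\frac{2N\theta}{\beta\tau^2}\le\frac{N+1}{\beta\tau}\Big(4+\log\frac M\theta\Big)
\]
if $W>0$, and the claim is trivial if $W=0$. Finally, $M/\theta=32H/((1-\beta)^2\tau^2)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:lower}}

For the first claim, take one state and actions $a\in\{0,1\}$ with $r(a)=c(a)=a$, and let $\pi_0$ be uniform. The trust region is an interval of policies on which $J_c$ takes every value in $[c_k^*,J_c(\pi_k)]$. As $J_r=J_c$, the cost constraint is active. Hence $-G_r^{k+1}=G_c^{k+1}\ge(1-\beta)G_c^k$.

For the second, restrict the MDP of Appendix~\ref{app:fail} to $I=\{0,\dots,N-1\}\cup\{\infty\}$. This leaves $W$, $G_c^0$ and $J_r^*$ unchanged. The positive cost advantages are $A_c(s_n,\on)=\gamma c_n$ for $n<N$, so $g=\gamma c_{N-1}$. Steps~1--5 apply without change to all $n<N$, with the same $n_0$. By Step~3, there are $\Omega(N)$ aligned $n$ in $[n_0,N)$, and each gives its own index $k=k_n+1$ with $G_r^k\ge\kappa J_r^*$. The largest such $n$ is $N-O(1)$. Since $e^{-L(k_n+1)}\le C_{k_n+1}<c_n$ and $\log(1/c_n)\sim\frac23Ln^3$, it satisfies
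\[
k_n+1>\frac{\log(1/c_n)}L=(1-o(1))\,\frac{\log(1/g)}L .
\]
This completes the proof. \qed

\section{Supplementary Materials for Section~\ref{sec:discussion}}\label{app:practical}

The gradient-based method of \citet{sbtrpo} moves along a convex combination of the natural-gradient steps $\Delta_r$ and $\Delta_c$ for reward ascent and cost descent, both of the same Fisher norm. It uses $\Delta_r$ alone whenever $\langle\nabla J_c,\Delta_r\rangle\le\beta\,\langle\nabla J_c,\Delta_c\rangle$. We show that it need not approach minimal cost, even with exact, undamped natural gradients. This is consistent with their local improvement theorem.

Let $\beta\in(0,1)$. Take one state and a softmax policy $(p_1,p_2,p_3)$ over three actions, with $r=(0,-1,-2)$ and $c=(1,2,0)$. Up to constant shifts of the logits, $\Delta_r=\sqrt{2\delta}\,r/\mathrm{sd}(r)$ and $\Delta_c=-\sqrt{2\delta}\,c/\mathrm{sd}(c)$, with moments taken under the policy. The condition for using $\Delta_r$ alone becomes $-\mathrm{Cov}(r,c)\ge\beta\,\mathrm{sd}(r)\,\mathrm{sd}(c)$.

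Suppose that $9p_3\le(1-\beta^2)\,p_1p_2$. Then $\mathrm{Var}(r+c)\le9p_3\le(1-\beta^2)\mathrm{Var}(r)$, so
\[
-2\,\mathrm{Cov}(r,c)\ge\beta^2\,\mathrm{Var}(r)+\mathrm{Var}(c)\ge2\beta\,\mathrm{sd}(r)\,\mathrm{sd}(c).
\]
The method thus steps along $\Delta_r$. A step of any positive length increases $p_1$ and decreases $p_3/p_2$, so the supposition persists. At every iterate, therefore, $J_c=H(1+p_2-p_3)\ge H$, although $J_c^*=0$.

\end{document}
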